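\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\argmin}{argmin}

\title{Vector variational principles for the whole Pareto front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study when one small perturbation of a vector-valued function makes its whole Pareto front attained. For $n\ge2$ objectives on closed bounded subsets of $\ell_p$, linear perturbations suffice if and only if $p<n/(n-1)$. In Hilbert space they fail already for two objectives. For the weaker domination property, they suffice in a separable space if and only if it has the Radon--Nikod\'ym property. We also characterize the ordering cones for which directional Lipschitz perturbations suffice.
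\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{VECTOR VARIATIONAL PRINCIPLES}{THE WHOLE PARETO FRONT}

\section{Introduction}
Let $Y$ be an $n$-dimensional space ordered by a closed convex pointed cone $K$ with nonempty interior. Let $X$ be a closed bounded subset of a Banach space $E$, and let $f:X\to Y$ be lower semicontinuous and bounded below with respect to $K$. We ask whether there are arbitrarily small linear operators $T:E\to Y$ such that
\begin{equation}\label{main}
(f+T)(X)+K\quad\text{is closed}.
\end{equation}
Equivalently, the whole Pareto front, i.e.\ the set of minimal points of $\cl((f+T)(X)+K)$, should consist of values of $f+T$. For $Y=\mathbb R$, \eqref{main} says that $f+T$ attains its infimum. By the work of Bourgain and Stegall \cite{bourgain,stegall}, such $T$ then exist for all $X$ and $f$ exactly when $E$ has the Radon--Nikod\'ym property (RNP).

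Variational principles for vector-valued functions have a large literature. Bednarczuk and Zagrodny \cite{bz} extended Ekeland's principle \cite{ekeland} so that one point $\bar x$ is Pareto minimal for $f+\varepsilon\dist(\cdot,\bar x)d$ for every $d$ in a convex set of directions. For other principles with set perturbations see \cite{gjn,hz,qiu,tz}, and for vector versions of further perturbed minimization principles see \cite{bz2,finet,fqt}.

In these principles the perturbation serves to produce a single solution. One solution settles a scalar problem, but in a vector problem it represents only one trade-off between the objectives. We prove three results in which the same perturbation serves all trade-offs.
\begin{enumerate}
\item[(A)] For $n\ge 2$, \eqref{main} holds for generic $T$ if $E$ embeds in the dual of a space whose modulus of asymptotic smoothness is $o(s^n)$. It may fail for all small $T$ as soon as there is a noncompact operator from $\ell_{n/(n-1)}$ into $E$. Hence the principle holds in $\ell_p$ if and only if
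$$p<\frac{n}{n-1}.$$
\item[(B)] The domination property asks only that every point be dominated by a Pareto minimal one. For each $n$, a separable space $E$ has the RNP if and only if, for all $X$ and $f$, the function $f+T$ has this property for generic $T$.
\item[(C)] Let $X$ range over complete metric spaces, let $Y$ be a Banach space, and let $k\in K$. Perturbations $gk$ with $g$ small and Lipschitz can always make $(f+gk)(X)+K$ closed if and only if $k\in\inte K$ and the dual cone has a norm compact base. In that case one $g$ works for all directions in $\inte K$, in the spirit of \cite{bz}.
\end{enumerate}

The closest earlier results known to us are the generic existence theorems of Zaslavski \cite{zas,zasbook}, in which the $\mathbb R^n$-valued objective itself varies in a space of functions. For $Y=\mathbb R^n$ the sufficiency part of (C) should be regarded as a variant of them. They do not concern linear perturbations. Parametric variational principles either use convexity \cite{dp,georgiev} or give minimizers for a residual set of parameters \cite{topalova}, whereas \eqref{main} requires minimizers for all parameters. Our category arguments follow the scheme of Deville, Godefroy and Zizler \cite{dgz}. The comparison of asymptotic smoothness with $s^n$ was suggested by the work of Lindenstrauss, Preiss and Ti\v ser \cite{lpt} on differentiability of $\mathbb R^n$-valued Lipschitz maps.

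Sections 2 and 3 collect the tools. Result (A), which is the main one, is proved in Section 4, and (B) and (C) in Sections 5 and 6. Section 7 draws a consequence for approximate solutions.

\section{Preliminaries}
All linear spaces are real, and $X$ is always a nonempty complete metric space. For $S\subset X$, let $\alpha(S)$ be the infimum of all $r>0$ such that $S$ is a finite union of sets of diameter at most $r$. For a family $\Phi$ of real functions on $X$, each bounded below, put
$$
\Omega(\varphi,\delta)=\{x:\varphi(x)\le\inf\varphi+\delta\},\qquad
\Omega(\Phi,\delta)=\bigcup_{\varphi\in\Phi}\Omega(\varphi,\delta),
$$
$$
\omega(\Phi)=\inf_{\delta>0}\alpha(\Omega(\Phi,\delta)).
$$
This use of $\alpha$ goes back to Furi and Vignoli \cite{fv}.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] If each member of $\Phi'$ is within uniform distance $\eta$ of a member of $\Phi$, then $\Omega(\Phi',\delta)\subset\Omega(\Phi,\delta+2\eta)$. In particular, $\omega(\Phi)<r$ implies $\omega(\Phi')<r$ when $\eta$ is small enough.
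\item[(ii)] If $\Phi$ is totally bounded for the uniform distance and $\delta>0$, then some finite set meets $\Omega(\varphi,\delta)$ for all $\varphi\in\Phi$.
\item[(iii)] If $\omega(\Phi)=0$, then every minimizing sequence of every $\varphi\in\Phi$ has a convergent subsequence.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), note that both the values and the infima differ by at most $\eta$. For (ii), take a finite $\delta/3$-net $(\varphi_i)$ in $\Phi$, pick a point in each $\Omega(\varphi_i,\delta/3)$, and use (i). In (iii), each $\Omega(\Phi,\delta)$ contains a tail of the sequence, so the sequence is totally bounded.
\end{proof}

We use two known facts about the RNP. The first is Stegall's principle \cite{stegall}, see also \cite[Chapter 11]{fabian}. For the second see Huff and Morris \cite{hm}.

\begin{theorem}\label{known}
Let $E$ be a Banach space.
\begin{enumerate}
\item[(i)] Suppose $E$ has the RNP, $X\subset E$ is closed and bounded, and $\varphi:X\to\mathbb R$ is lower semicontinuous and bounded below. Then there are arbitrarily small $x^*\in E^*$ such that the diameter of $\Omega(\varphi+x^*,\delta)$ tends to $0$ as $\delta\to0$.
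\item[(ii)] If $E$ fails the RNP, there are a nonempty closed bounded convex set $C\subset E$ and $r>0$ such that $C=\cl\conv\{x\in C:\dist(x,S)>r\}$ for every finite $S\subset E$.
\end{enumerate}
\end{theorem}

The {\em modulus of asymptotic smoothness} of a Banach space $Z$ (see \cite{jlps}) is
$$
\bar\rho_Z(s)=\sup_{\|z\|=1}\ \inf_W\ \sup_{v\in W,\ \|v\|\le s}\|z+v\|-1,
$$
where $W$ runs over the closed subspaces of finite codimension. One has $\bar\rho_{\ell_q}(s)=(1+s^q)^{1/q}-1\le s^q$, and $\bar\rho_{c_0}(s)=0$ for $s\le1$. If $\rho>\bar\rho_Z(s)$ and $\|w\|\le R$, there is such a $W$ with
\begin{equation}\label{aus}
\|w+v\|\le R(1+\rho)\quad\text{for all }v\in W,\ \|v\|\le Rs.
\end{equation}
Indeed, $w$ is a convex combination of $Rz$ and $-Rz$ for a unit vector $z$.

\section{Well-posed vector-valued functions}
Let $K\ne Y$ be a closed convex cone in a Banach space $Y$, with dual cone $K^+$. We write $y\le y'$ for $y'-y\in K$. A function $F:X\to Y$ is called
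\begin{itemize}
\item {\em level-closed} if $\{x:F(x)\le y\}$ is closed for every $y\in Y$;
\item {\em $K$-bounded} if $F(X)\subset M+K$ for a bounded set $M$;
\item {\em $K$-closed} if $F(X)+K$ is closed.
\end{itemize}
A point $\bar x$ is {\em minimal} if $F(x)\le F(\bar x)$ implies $F(\bar x)\le F(x)$. The function $F$ has the {\em domination property} if for each $x$ there is a minimal $\bar x$ with $F(\bar x)\le F(x)$, cf.\ \cite{luc}.

Suppose for a moment that $\dim Y<\infty$, $K$ is pointed and $F$ is $K$-bounded. Then the sets $\cl(F(X)+K)\cap(y-K)$ are compact, so every point of $\cl(F(X)+K)$ lies above a point of the Pareto front. Hence $F$ is $K$-closed if and only if its front is contained in $F(X)$, and this implies the domination property.

For the rest of this section let $k\in\inte K$. The set $B=\{b\in K^+:b(k)=1\}$ is a weak$^*$ compact base of $K^+$. We use the scalarizing functional of \cite{gw},
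$$
\sigma(y)=\min\{t\in\mathbb R:y\le tk\}=\max_{b\in B}b(y),
$$
and the continuous seminorm $|y|=\max_{b\in B}|b(y)|$, which is a norm if $K$ is pointed. The functional $\sigma$ is monotone and $1$-Lipschitz for $|\cdot|$, and $\sigma(y+tk)=\sigma(y)+t$. Put
$$
F_y(x)=\sigma(F(x)-y),\qquad\text{so that}\qquad F_y(x)\le t\ \Leftrightarrow\ F(x)\le y+tk.
$$

\begin{lemma}\label{lsc}
Let $f:X\to Y$ be level-closed and $K$-bounded, and let $h:X\to Y$ be continuous and bounded. Then $F=f+h$ is level-closed and $K$-bounded, and each $F_y$ is lower semicontinuous and bounded below.
\end{lemma}

\begin{proof}
Let $x_i\to x$ with $F(x_i)\le y$, and let $\eta>0$. For large $i$ we have $h(x)-\eta k\le h(x_i)$, so $f(x_i)\le y-h(x)+\eta k$. Thus $F(x)\le y+\eta k$, and we let $\eta\to0$. The other assertions follow from the definitions and the properties of $\sigma$.
\end{proof}

\begin{definition}
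A level-closed $K$-bounded function $F$ is {\em well-posed} if, for every $y\in Y$, every minimizing sequence of $F_y$ has a convergent subsequence.
\end{definition}

\begin{lemma}\label{wp}
Let $F$ be level-closed and $K$-bounded.
\begin{enumerate}
\item[(i)] If $\argmin F_y$ is compact and contains $x$, then $F(\bar x)\le F(x)$ for some minimal $\bar x$.
\item[(ii)] If $F$ is well-posed, then it is $K$-closed and has the domination property.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $S(z)=\{w:F(w)\le F(z)\}$. For $z\in S(x)$ these are nonempty closed subsets of $\argmin F_y$. Any chain of them has a common point $w$, and all its members contain $S(w)$. Zorn's lemma gives a set $S(\bar x)$ minimal under inclusion, and $\bar x$ is as required.

(ii) If $y\in\cl(F(X)+K)$, then $\inf F_y\le0$, and $\argmin F_y$ is nonempty and compact. By (i) there is a minimal $\bar x$ with $F(\bar x)\le y$. This proves both assertions.
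\end{proof}

\section{Linear variational principle}
In this section and the next, $\dim Y=n<\infty$, $K$ is pointed, $k\in\inte K$, and $Y$ carries the norm $|\cdot|$. Fix $b\in B$ which is strictly positive on $K\setminus\{0\}$, and put
$$
H=\ker b,\qquad H_R=\{y\in H:|y|\le R\},\qquad \Theta=\{y\in K:b(y)=1\}.
$$
The set $\Theta$ is compact and $|b(y)|\le|y|$. For $n\ge2$, let $\mu$ be the Lebesgue measure on $H$ and its translates, normalized by $\mu(H_R)=R^{n-1}$. Since $F_{y+tk}=F_y-t$, it is enough to consider the functions $F_y$ with $y\in H$.

By a {\em problem in} a Banach space $E$ we mean a pair $(X,f)$, where $X\subset E$ is nonempty, closed and bounded, and $f:X\to Y$ is level-closed and $K$-bounded. The space of bounded linear operators is denoted by $L(E,Y)$. For $x^*\in E^*$, the operator $x^*\otimes k:x\mapsto x^*(x)k$ satisfies $(f+x^*\otimes k)_y=f_y+x^*$.

\begin{theorem}\label{positive}
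Let $n\ge2$ and let $E$ be isomorphic to a closed subspace of $Z^*$, where $Z$ is a Banach space with
\begin{equation}\label{hyp}
\liminf_{s\to0^+}\frac{\bar\rho_Z(s)}{s^n}=0.
\end{equation}
Then for every problem $(X,f)$ in $E$ there is a dense $G_\delta$ set of $T\in L(E,Y)$ for which $f+T$ is well-posed. For these $T$ the whole Pareto front of $f+T$ is attained.
\end{theorem}

\begin{proof}
We may assume $E\subset Z^*$. For $j\in\mathbb N$ and rational $r\in(0,1)$ put
$$
\Phi_j(T)=\{(f+T)_y:y\in H_j\},\qquad U_{j,r}=\{T:\omega(\Phi_j(T))<3r\}.
$$
By Lemma \ref{basic}, these sets are open and $f+T$ is well-posed for every $T$ in their intersection. By Baire's theorem it remains to show that each $U_{j,r}$ is dense.

Suppose some $U_{j,r}$ misses a ball with center $T_0$. Replacing $f$ by $f+T_0$, we find $\eta\in(0,1]$ such that
\begin{equation}\label{bad}
\omega(\Phi_j(z\otimes k))\ge3r\quad\text{for all }z\in Z,\ \|z\|\le2\eta.
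\end{equation}
Define
$$
\psi(z,y)=\inf_{x\in X}\big(f_y(x)+\langle x,z\rangle\big),\qquad
\Psi(z)=\int_{H_{j+1}}\psi(z,y)\,d\mu(y).
$$
The function $\psi$ is $1$-Lipschitz in $y$. As $X$ is bounded, there is a constant $L$ with $|\Psi(z)-\Psi(0)|\le L$ for $\|z\|\le2\eta$.

We claim that for $\|z\|\le2\eta$, $0<\tau\le1$ and any closed subspace $W\subset Z$ of finite codimension, there is $v\in W$ such that
\begin{equation}\label{drop}
\|v\|\le\tau,\qquad \Psi(z+v)\le\Psi(z)-(r\tau/4)^n.
\end{equation}
Let $\delta=(r\tau/4)^n/\mu(H_{j+1})$. By Lemma \ref{basic}(ii), some finite set $S$ meets $\Omega(\varphi,\delta)$ for all $\varphi\in\Phi_{j+1}(z\otimes k)$. The space $G=\spn(S\cup W^\perp)\subset Z^*$ is finite-dimensional, so every bounded set lying within distance $r$ of $G$ has $\alpha\le2r$. By \eqref{bad} there are therefore $y'\in H_j$ and $x'\in X$ with
$$
f_{y'}(x')+\langle x',z\rangle\le\psi(z,y')+\delta,\qquad \dist(x',G)>r.
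$$
Since $G$ is weak$^*$ closed, $\dist(x',G)$ is the norm of the restriction of $x'$ to the annihilator $G_\perp\subset W$. Choose $v\in G_\perp$ with $\|v\|\le\tau$ and $\langle x',v\rangle\le-r\tau$. As $v$ vanishes on $S$,
$$
\psi(z+v,y)\le\psi(z,y)+\delta\quad\text{for all }y\in H_{j+1}.
$$
On the ball $y'+H_{r\tau/4}\subset H_{j+1}$ the point $x'$ gives a better estimate:
$$
\psi(z+v,y)\le\psi(z+v,y')+\frac{r\tau}4\le\psi(z,y')+\delta-\frac{3r\tau}4\le\psi(z,y)+\delta-\frac{r\tau}2.
$$
Integration yields $\Psi(z+v)-\Psi(z)\le\delta\mu(H_{j+1})-2(r\tau/4)^n$, which is \eqref{drop}.

Now let $0<\varepsilon\le1/4$. By \eqref{hyp} choose $s\in(0,1]$ with $\bar\rho_Z(s)<\rho:=\varepsilon s^n$. Put $N=\lfloor1/(2\rho)\rfloor\ge1/(4\rho)$ and $R_i=\eta(1+\rho)^i$, so that $\eta\le R_i\le2\eta$ for $0\le i\le N$. Start with $z_0=0$. Given $z_i$ with $\|z_i\|\le R_i$ and $i<N$, take $W$ from \eqref{aus} for $w=z_i$ and $R=R_i$. Then take $v\in W$ from \eqref{drop} for $z=z_i$ and $\tau=\eta s$. The point $z_{i+1}=z_i+v$ satisfies $\|z_{i+1}\|\le R_{i+1}$. After $N$ steps,
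$$
L\ge\Psi(0)-\Psi(z_N)\ge N\Big(\frac{r\eta s}4\Big)^n\ge\frac1{4\varepsilon}\Big(\frac{r\eta}4\Big)^n.
$$
This is false for small $\varepsilon$.
\end{proof}

We next show that the exponent in \eqref{hyp} is exact and that $o(s^n)$ cannot be weakened to $O(s^n)$. In the example, each perturbed image accumulates on a flat piece of a hyperplane, and the image points below that hyperplane dominate at most half of the piece. The position of the hyperplane is given by the following convex function. Here $\ell_n$ is the space of $n$-summable sequences, $n'=n/(n-1)$ and $t_+=\max\{t,0\}$.

\begin{lemma}\label{water}
Let $n\ge2$ and $\kappa>0$. There are continuous convex functions $0=V_0\le V_1\le\cdots$ on $\ell_n$, with $V_l(\xi)$ depending only on $\xi_1,\dots,\xi_l$, such that $V=\sup_lV_l$ satisfies
\begin{equation}\label{V}
V(\xi)\le\frac{\|\xi\|^n}{n\kappa},\qquad
\sum_{l=1}^\infty\big(V_{l-1}(\xi)+\xi_l-V(\xi)\big)_+^{\,n-1}\le\kappa
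\qquad(\xi\in\ell_n).
\end{equation}
\end{lemma}

\begin{proof}
Define recursively
$$
V_l(\xi)=\min\Big\{v\ge0:\ \sum_{i=1}^l\big(V_{i-1}(\xi)+\xi_i-v\big)_+^{\,n-1}\le\kappa\Big\}.
$$
The sum is continuous and nonincreasing in $v$, and vanishes for large $v$. By induction it is jointly convex in $(\xi,v)$. Hence $V_l$ is finite and has a convex epigraph. It depends on finitely many variables, so it is continuous. Clearly $V_l\ge V_{l-1}$.

Fix $\xi$, write $v_l=V_l(\xi)$, and put $G_0=0$ and
$$
G_l(v)=\sum_{i=1}^l(v_{i-1}+\xi_i-v)_+^{\,n}.
$$
By the minimality of $v_l$, we have $G_l'(v)\le-n\kappa$ for $v_{l-1}\le v<v_l$. Therefore
$$
G_l(v_l)+n\kappa(v_l-v_{l-1})\le G_l(v_{l-1})=G_{l-1}(v_{l-1})+(\xi_l)_+^{\,n}.
$$
Summing gives $n\kappa v_l\le\|\xi\|^n$, which proves the first inequality in \eqref{V}. Since $V(\xi)\ge v_l$, the $l$th partial sum of the series in \eqref{V} is at most $\kappa$ for every $l$.
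\end{proof}

\begin{theorem}\label{negative}
Let $n\ge2$ and suppose there is a noncompact bounded operator $A:\ell_{n'}\to E$. Then there are a countable closed bounded set $X\subset E$ and a Lipschitz function $f:X\to Y$ such that $f+T$ is not $K$-closed for any $T\in L(E,Y)$ with $\|T\|\le1$. Moreover, for each such $T$ the unattained part of the Pareto front contains a subset of a hyperplane of positive $(n-1)$-dimensional measure.
\end{theorem}

\begin{proof}
Let $(e_l)$ be the unit vectors of $\ell_{n'}$. As $A$ is not compact, it maps some normalized block sequence to a sequence bounded away from $0$. The image sequence is weakly null, so it has a basic subsequence. Normalized block sequences are isometrically equivalent to $(e_l)$. Thus we may assume that $\|A\|\le1$ and that, for some $r>0$,
\begin{equation}\label{sep}
\dist\big(Ae_l,\spn\{Ae_i:i<l\}\big)\ge r\quad\text{for all }l.
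\end{equation}

We first construct $X$ and $f$. Apply Lemma \ref{water} with $\kappa=1/(2\mu(\Theta))$, and put $M=2^n/(n\kappa)$. Consider any $m\ge0$ and any $\zeta$ in the unit ball of $\ell_n$ with rational coordinates and support in $\{1,\dots,m\}$. Choose an affine minorant $\xi\mapsto\langle a,\xi\rangle-c$ of $V_m$ which equals $V_m$ at $\zeta$, with $a$ supported in $\{1,\dots,m\}$. Call $(a,c)$ a pair of level $m$, and let $\mathcal P$ be the countable set of the chosen pairs.

Since $0\le V_m\le M$ on the ball of radius $2$ and $V_m(0)=0$, every pair satisfies $\|a\|_{n'}\le M$ and $0\le c\le M$. Approximating $(\xi_1,\dots,\xi_m,0,\dots)$ by rational vectors and then letting $m\to\infty$, we obtain
\begin{equation}\label{sup}
V(\xi)=\sup_{(a,c)\in\mathcal P}\big(\langle a,\xi\rangle-c\big)\quad\text{for }\|\xi\|\le1.
\end{equation}

Let $Q$ be a countable dense subset of $H_{2M+1}$. Choose a sequence $(a_l,c_l,t_l)_{l\ge1}$ in $\mathcal P\times Q$ in which every element occurs infinitely often and $(a_l,c_l)$ has level less than $l$. This is possible because the pair $(0,0)$, of level $0$, can be inserted as often as needed. Define
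$$
x_l=A(a_l+e_l),\qquad X=\{x_l:l\ge1\},\qquad f(x_l)=t_l+c_lk.
$$
By \eqref{sep}, $\|x_l-x_i\|\ge r$ for $i<l$. So $X$ is closed and bounded, and the bounded function $f$ is Lipschitz.

Now let $\|T\|\le1$ and $F=f+T$. Put $\xi=-b\circ T\circ A\in\ell_n$, so that $\|\xi\|\le1$, and let
$$
\Pi=H-V(\xi)k,\qquad \Delta=H_1-V(\xi)k\subset\Pi.
$$
We show that $\Delta\subset\cl F(X)$. Since $\dim Y<\infty$, we have $TAe_l\to0$. Hence $\cl F(X)$ contains $t+ck+TAa$ for all $(a,c)\in\mathcal P$ and $t\in H_{2M+1}$. Also $TAa=u-\langle a,\xi\rangle k$ with $u\in H_{2M}$. It follows that
$$
H_1-\big(\langle a,\xi\rangle-c\big)k\subset\cl F(X)\quad\text{for all }(a,c)\in\mathcal P,
$$
and \eqref{sup} gives the assertion.

Next we estimate the part of $\Pi$ covered by $F(X)+K$. The depth of $F(x_l)$ below $\Pi$ is
$$
h_l:=-V(\xi)-b(F(x_l))=\langle a_l,\xi\rangle-c_l+\xi_l-V(\xi)\le V_{l-1}(\xi)+\xi_l-V(\xi).
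$$
The set $(F(x_l)+K)\cap\Pi$ is empty if $h_l<0$, and equals $F(x_l)+h_l\Theta$ otherwise. By \eqref{V},
$$
\mu\big((F(X)+K)\cap\Pi\big)\le\mu(\Theta)\sum_l(h_l)_+^{\,n-1}\le\frac12 .
$$
As $\mu(\Delta)=1$, the set $\Delta'=\Delta\setminus(F(X)+K)$ has measure at least $1/2$. In particular, $F$ is not $K$-closed.

Finally, $\Delta'$ lies in the Pareto front. Indeed, $\cl(F(X)+K)=\cl F(X)+K$ because $F$ is bounded. If $y\in\Delta'$ were not minimal in this set, there would be $y'\in\cl F(X)$ with $y'\le y$ and $b(y')<b(y)=-V(\xi)$. Since $(h_l)_+\to0$, such a point $y'$ belongs to $F(X)$. This contradicts $y\notin F(X)+K$.
\end{proof}

The feasible set in Theorem \ref{negative} can also be taken to be a ball. Extend $f$ to an $L$-Lipschitz function on $E$ and add $2(L+1)\dist(\cdot,X)k$, obtaining $\tilde f$. For $x\in E$ choose $x_l$ with $\|x-x_l\|\le2\dist(x,X)$. Then $(f+T)(x_l)\le(\tilde f+T)(x)$ whenever $\|T\|\le1$. Thus $(\tilde f+T)(X')+K=(f+T)(X)+K$ for every $X'\supset X$.

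\begin{corollary}\label{lp}
Let $n\ge2$ and $1\le p<\infty$, and let $E$ be an infinite-dimensional closed subspace of $\ell_p$. The following are equivalent:
\begin{enumerate}
\item[(i)] $p<n/(n-1)$;
\item[(ii)] for every problem $(X,f)$ in $E$, the function $f+T$ is well-posed for a dense $G_\delta$ set of $T$;
\item[(iii)] for every problem $(X,f)$ in $E$ with $f$ Lipschitz, \eqref{main} holds for some $T$ with $\|T\|\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (i), $\ell_p=Z^*$ with $Z=c_0$ or $Z=\ell_q$, $q>n$, so Theorem \ref{positive} gives (ii). Lemma \ref{wp} shows that (ii) implies (iii). If $p\ge n'$, the inclusion $\ell_{n'}\to\ell_p$ is bounded and not compact. Since $E$ contains an isomorphic copy of $\ell_p$, Theorem \ref{negative} then excludes (iii).
\end{proof}

{\em Examples.
\begin{enumerate}
\item In $\ell_1$ the principle holds for any number of objectives. In $\ell_{3/2}$ it holds for two objectives and fails for three.
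\item It fails for every $n\ge2$ in any space containing $\ell_2$. This includes infinite-dimensional Hilbert spaces and all the spaces $L_p[0,1]$.
\end{enumerate}}

\section{Domination property}
For the domination property in separable spaces, the number of objectives plays no role.

\begin{theorem}\label{dom}
Let $n\ge1$ and let $E$ be a separable Banach space. The following are equivalent:
\begin{enumerate}
\item[(i)] $E$ has the RNP;
\item[(ii)] for every problem $(X,f)$ in $E$, the function $f+T$ has the domination property for a dense $G_\delta$ set of $T\in L(E,Y)$;
\item[(iii)] for every problem $(X,f)$ in $E$ with $f$ Lipschitz, $f+T$ has the domination property for at least one $T\in L(E,Y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and let $Y_0$ be a countable dense subset of $Y$. For fixed $y$, the set of $T$ with $\omega(\{(f+T)_y\})=0$ is a $G_\delta$ by Lemma \ref{basic}(i), and is dense by Theorem \ref{known}(i). So, for a dense $G_\delta$ set of $T$,
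\begin{equation}\label{d1}
\argmin(f+T)_y\ne\emptyset\quad\text{for every }y\in Y_0.
\end{equation}
The main step is to show that, for a dense $G_\delta$ set of $T$,
\begin{equation}\label{d2}
\argmin(f+T)_y\ \text{ is compact (possibly empty) for every }y\in Y.
\end{equation}
We use a parametric form of the usual estimate for singular sets of convex functions, cf.\ \cite{aac}.

The function $v(T,y)=\inf(f+T)_y$ is continuous, and is $1$-Lipschitz in $y$. Fix a sequence in $E^*$ which separates the points of $E$. Let $R:E\to\mathbb R^n$ have as coordinates $n$ terms of this sequence, and put $R_\xi x=(\xi\cdot Rx)k$ for $\xi$ in the Euclidean space $\mathbb R^n$. Given $R$, $q\in\mathbb Q^n$, a rational $r>0$ and $j\in\mathbb N$, let $N$ be the set of $T$ for which some $y\in H_j$ satisfies
\begin{equation}\label{corner}
v(T+R_\xi,y)\le v(T,y)+\xi\cdot q-r\|\xi\|\quad\text{for all }\xi\in\mathbb R^n.
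\end{equation}
There are countably many such sets $N$. Each is closed, because $H_j$ is compact.

Fix any $T$, and suppose that $T+R_\xi$ and $T+R_{\xi'}$ belong to $N$, with corresponding points $y$ and $y'$. Then
\begin{align*}
v(T+R_{\xi'},y)&\le v(T+R_\xi,y)+(\xi'-\xi)\cdot q-r\|\xi-\xi'\|,\\
v(T+R_{\xi},y')&\le v(T+R_{\xi'},y')+(\xi-\xi')\cdot q-r\|\xi-\xi'\|.
\end{align*}
Adding these gives $r\|\xi-\xi'\|\le|y-y'|$. So $\{\xi:T+R_\xi\in N\}$ is a Lipschitz image of a subset of the $(n-1)$-dimensional space $H$, and has measure zero in $\mathbb R^n$. Hence $N$ has empty interior.

Suppose that, for some $y\in H$, the set $\argmin(f+T)_y$ contains affinely independent points $x_0,\dots,x_n$. We can choose $R$ so that $Rx_0,\dots,Rx_n$ are affinely independent. Their convex hull contains a ball with rational center $q$ and rational radius $r$. Since
$$
v(T+R_\xi,y)\le v(T,y)+\min_i\,\xi\cdot Rx_i,
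$$
we get \eqref{corner}. Thus, if $T$ lies in none of the sets $N$, each $\argmin(f+T)_y$ is a closed bounded subset of a finite-dimensional affine subspace. This proves \eqref{d2}.

Let $F=f+T$ satisfy \eqref{d1} and \eqref{d2}. Take $x\in X$ and put $y=F(x)$, so that $F_y(x)=0$. If $\inf F_y=0$, Lemma \ref{wp}(i) applies to $x$. Otherwise choose $y'\in Y_0$ with $2|y-y'|<-\inf F_y$, and take $x'\in\argmin F_{y'}$. Then $F_y(x')\le\inf F_y+2|y-y'|<0$, so $F(x')\le F(x)$, and Lemma \ref{wp}(i) applies to $x'$. This proves (ii), which clearly implies (iii).

Suppose now that $E$ fails the RNP, and take $C$ and $r$ from Theorem \ref{known}(ii). Let $(a_j,t_j)$ be a sequence in $C\times H_1$ which has every point of this set as a cluster point. Choose inductively nonempty finite sets $X_j\subset C$ with
$$
\dist(a_j,\conv X_j)<1/j,\qquad \dist(X_j,X_i)>r\quad(i<j).
$$
Let $X=\bigcup_jX_j$ and put $f=t_j+k/j$ on $X_j$. Then $X$ is closed and bounded, and $f$ is Lipschitz.

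Let $T\in L(E,Y)$, $F=f+T$ and $\beta=\inf_C b\circ T$. Then $b(F(x))>\beta$ for all $x\in X$. The compact convex set $\cl T(C)$ has an extreme point $y_0$ with $b(y_0)=\beta$. Given $t\in H_1$, pass to a subsequence with $Ta_j\to y_0$ and $t_j\to t$. Along it $\dist(y_0,T(X_j))\to0$. Otherwise $y_0$ would lie in the compact set $\conv\{y\in\cl T(C):|y-y_0|\ge\eta\}$ for some $\eta>0$, contrary to extremality. Hence
\begin{equation}\label{flat}
y_0+H_1\subset\cl F(X).
\end{equation}

Let $\Lambda=\max_{\Theta}|\cdot|$, and choose $x_0\in X$ with $|F(x_0)-y_0|\le1/(1+\Lambda)$. Consider any $x$ with $F(x)\le F(x_0)$, and put $y=F(x)-(b(F(x))-\beta)k$. Then $b(y)=\beta$ and $F(x_0)-y\in K$, so
$$
|F(x_0)-y|\le\Lambda\, b(F(x_0)-y_0)\le\Lambda/(1+\Lambda).
$$
Thus $y\in y_0+H_1$. The open set $F(x)-\inte K$ contains $y$, so by \eqref{flat} it meets $F(X)$. Therefore no such $x$ is minimal, and (iii) fails.
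\end{proof}

\section{Lipschitz perturbations}
We return to an arbitrary complete metric space $X$ and an arbitrary Banach space $Y$. Let $\mathrm{Lip}(X)$ be the Banach space of bounded Lipschitz functions $g:X\to\mathbb R$, normed by the maximum of $\sup|g|$ and the Lipschitz constant.

\begin{theorem}\label{lip}
Let $K\ne Y$ be a closed convex cone in a Banach space $Y$, and let $k\in K$. The following are equivalent:
\begin{enumerate}
\item[(i)] $k\in\inte K$ and $B=\{b\in K^+:b(k)=1\}$ is norm compact;
\item[(ii)] for every complete metric space $X$ and every bounded continuous $f:X\to Y$, there are arbitrarily small $g\in\mathrm{Lip}(X)$ such that $f+gk$ is $K$-closed.
\end{enumerate}
Moreover, if (i) holds and $f$ is level-closed and $K$-bounded, there is a dense $G_\delta$ set of $g\in\mathrm{Lip}(X)$ such that $f+gd$ is well-posed for every $d\in\inte K$.
\end{theorem}

\begin{proof}
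Assume (i). We prove the last assertion, which gives (ii) by Lemma \ref{wp}. Put
$$
\Phi_j(g)=\{(f+gd)_y:\ \|y\|\le j,\ \|d\|\le j,\ k/j\le d\},\qquad
U_j=\{g:\omega(\Phi_j(g))<1/j\}.
$$
The families $\Phi_j(g)$ increase with $j$, and their union contains $(f+gd)_y$ for all $y\in Y$ and $d\in\inte K$. By Lemma \ref{basic} the sets $U_j$ are open, and it suffices to show that they are dense.

By the Arzel\`a--Ascoli theorem on $B$, bounded subsets of $Y$ are totally bounded for $|\cdot|$. Hence $\Phi_j(g)$ is totally bounded. Given $\varepsilon>0$, let $\delta=\varepsilon/(6j^2)$, take a nonempty finite set $S$ from Lemma \ref{basic}(ii), and put $h=\min\{1,\dist(\cdot,S)\}$. Let $\varphi\in\Phi_j(g)$ and $\varphi'\in\Phi_j(g+\varepsilon h)$ correspond to the same $d$ and $y$. Then $\varphi'\ge\varphi+\varepsilon h/j$ on $X$, and $\varphi'=\varphi$ on $S$. So $\inf\varphi'\le\inf\varphi+\delta$, and $h\le2j\delta/\varepsilon=1/(3j)$ on $\Omega(\varphi',\delta)$. It follows that $g+\varepsilon h\in U_j$.

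For the converse, suppose first that $k\notin\inte K$. Then there is $y_0\notin\mathbb Rk-K$. Otherwise $Y=\bigcup_j(jk-K)$, Baire's theorem gives some $d\in\inte K$, and $d\le jk$ forces $k\in\inte K$. Let $X=\mathbb N$ and $f(i)=y_0/i$. If $g$ is bounded and $\lambda$ is a cluster point of $(g(i))$, then $\lambda k$ lies in $\cl(f+gk)(X)$ but not in $(f+gk)(X)+K$.

Suppose next that $k\in\inte K$ and $B$ is not norm compact. Then $B$ contains a $3r$-separated sequence for some $r>0$. Let $b_0\in B$ be a weak$^*$ cluster point of it. Only finitely many terms lie within distance $r$ of any given finite-dimensional subspace. We choose terms $b_i$ and vectors $u_i\in\ker b_0$, $i\ge1$, inductively. First take $b_i$ with
$$
|b_i(u_j)|\le1\quad(1\le j<i),\qquad \dist(b_i,\spn\{b_0,\dots,b_{i-1}\})>r.
$$
Then take $u_i$ annihilated by $b_0,\dots,b_{i-1}$, with $b_i(u_i)=2$ and $\|u_i\|\le2/r$. In this way
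$$
b_0(u_i)=0,\qquad \sigma(u_i-u_j)\ge b_i(u_i-u_j)\ge1\quad(i\ne j).
$$
Put $M=\sup_i|u_i|$, and fix $\theta\in(0,1)$ with $2M\theta/(1-\theta)\le1/2$.

Let $X$ consist of the nonempty finite sets $s=\{s_1<s_2<\cdots\}\subset\mathbb N$. Define the distance between distinct $s$ and $s'$ to be $1/\max s$ if $\max s=\max s'$, and $1$ otherwise. Cauchy sequences are eventually constant, so $X$ is complete and discrete. Put
$$
w(s)=\sum_i\theta^iu_{s_i},\qquad f(s)=w(s)+\theta^{\#s}k,
$$
where $\#s$ is the number of elements of $s$. We use $w$ for infinite sets as well. The function $f$ is bounded and continuous.

Let $\|g\|<\theta/4$, $F=f+gk$ and $\lambda=\liminf_{m\to\infty}\min\{g(s):\max s=m\}$. Choose $\gamma=\{\gamma_1<\gamma_2<\cdots\}$ so that these minima tend to $\lambda$ along $\gamma$ and
\begin{equation}\label{tail}
g(s)>\lambda-\theta^{j+1}/2\quad\text{whenever }\max s\ge\gamma_j.
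\end{equation}
Let $s^j=\{\gamma_1,\dots,\gamma_j\}$. As $g$ is Lipschitz, $g(s^j)\to\lambda$, and so $F(s^j)\to y:=w(\gamma)+\lambda k$. It remains to show that $y\notin F(X)+K$, that is,
$$
F_y(s)=\sigma(w(s)-w(\gamma))+\theta^{\#s}+g(s)-\lambda>0\quad\text{for all }s\in X.
$$
For $s=s^j$ this follows from \eqref{tail} and $\sigma(w(s)-w(\gamma))\ge b_0(w(s)-w(\gamma))=0$. For any other $s$, let $i$ be the first index with $s_i\ne\gamma_i$. Then
$$
\sigma(w(s)-w(\gamma))\ge\theta^i-\frac{2M\theta^{i+1}}{1-\theta}\ge\frac{\theta^i}2 .
$$
Also $g(s)-\lambda>-\theta^i/2$. For $i=1$ this holds because $\|g\|<\theta/4$, and for $i\ge2$ it holds by \eqref{tail}, since $\max s\ge\gamma_{i-1}$. Hence (ii) fails.
\end{proof}

{\em Examples.
\begin{enumerate}
\item If $K$ is normal and $k\in\inte K$, then $|\cdot|$ is an equivalent norm. So for normal cones (i) holds exactly when $\dim Y<\infty$ and $k\in\inte K$. In particular it fails for the positive cone of $C[0,1]$.
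\item Condition (i) holds for the pointed cone $\{y\in\ell_2:y_1\ge\sum_{i\ge2}2^{-i}|y_i|\}$ with $k=e_1$, since $B$ is then a Hilbert cube.
\end{enumerate}}

\section{Approximate solutions}
Let $\emptyset\ne D\subset K$. Following N\'emeth \cite{nemeth} and \cite{bz}, call $x$ an {\em $\varepsilon$-approximate solution with respect to $D$} if $F(x)-\varepsilon D-K$ does not meet $F(X)$. Call $x$ {\em weakly minimal} if $F(x)-\inte K$ does not meet $F(X)$. In \cite{bz}, an approximate solution is shown to be close to a solution of a perturbed problem which depends on it. For bounded objectives, a single perturbation from Theorem \ref{positive} or \ref{lip} yields a problem all of whose approximate solutions are close to weakly minimal points.

\begin{theorem}
Let $\dim Y<\infty$ and $k\in\inte K$, and let $F:X\to Y$ be bounded and well-posed. Then the set $X_w$ of weakly minimal points is nonempty and compact. For every $\lambda>0$ there is $\varepsilon>0$ such that $\dist(x,X_w)<\lambda$ for every $\varepsilon$-approximate solution $x$ with respect to $D$.
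\end{theorem}

\begin{proof}
Minimizers of the functions $F_y$ exist and are weakly minimal. Put $m(x)=\inf F_{F(x)}\le0$, and suppose $m(x_i)\to0$. Along a subsequence $F(x_i)\to y$, so that $\inf F_y=0=\lim F_y(x_i)$. A further subsequence then converges to a minimizer of $F_y$, which lies in $X_w$.

Since $m=0$ on $X_w$, this set is compact. Fix $d\in D$. As $d\le|d|k$, every $\varepsilon$-approximate solution satisfies $m(x)\ge-\varepsilon|d|$. So every sequence of $\varepsilon_i$-approximate solutions with $\varepsilon_i\to0$ has a cluster point in $X_w$, which proves the last assertion.
\end{proof}

\section{Comments}
In Hilbert space linear perturbations fail, but convex quadratic ones succeed for every $n$. If $X$ is closed and bounded, the first part of the proof of Theorem \ref{lip} applies to the complete cone of continuous nonnegative quadratic forms in place of $\mathrm{Lip}(X)$. One takes $h=\dist(\cdot,\spn S)^2$ and $\delta=\varepsilon/(18j^3)$.

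Separability cannot be dropped from Theorem \ref{dom}. Let $K=\mathbb R^4_+$, let $Q$ be a disc in the plane $\{t\in\mathbb R^3:t_1+t_2+t_3=0\}$, and let $\Gamma=Q\times(0,1]\times[0,1]$. On the unit vectors of $\ell_2(\Gamma)$ put $f(e_{(t,s,u)})=(t,s)$. For any $T$, only countably many $Te_\gamma$ are nonzero, and $\sum_\gamma|Te_\gamma|^2=O(\|T\|^2)$. In the first three coordinates, $(f+T)(e_\gamma)$ lies below a part of $Q$ of area $O(|Te_\gamma|^2)$. So for small $T$ some $t\in Q$ lies above none of the displaced points. The values of $f+T$ below $(t,1)$ then form the set $\{t\}\times(0,1]$, which has no minimal element.

Theorems \ref{positive} and \ref{negative} give a sufficient and a necessary condition for the linear principle \eqref{main}, and the two agree on subspaces of $\ell_p$. We have not obtained a single condition that characterizes this principle among all Banach spaces.

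\end{document}
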